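# Consistent Query Answering on Acyclic Queries: Superlinear Time Guarantees Are Undecidable under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistent query answering (CQA) asks whether a query holds in every repair of a database that violates its primary keys. For self-join-free conjunctive queries, a simple test tells whether CQA has a first-order rewriting, and some acyclic queries are known to have rewritings that run in linear time. This paper shows that, assuming the Strong Exponential Time Hypothesis (SETH), the exact running time has no effective classification, even for acyclic first-order rewritable queries.

For every index coding problem we construct such a query. Its consistent answer can be computed in time $O(N^\gamma)$, where $\gamma$ is the sum capacity of the coding problem, and under SETH this exponent is optimal. Under SETH, it follows that every rational $\gamma>1$ is the optimal exponent of some query, and that for each fixed rational $\gamma>1$ it is undecidable whether a given query admits an $O(N^\gamma)$ algorithm.

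Our queries have attack graphs with no directed path of two edges. For the acyclic queries with this property, we prove that linear time is the exception: a decidable condition yields an $O(N)$ algorithm, and under SETH the condition is necessary.

## 1 Introduction

Data collected from several sources often contains different records with the same primary key. A *repair* resolves each such conflict by keeping one record. *Consistent query answering* (CQA) [6] avoids committing to one repair, and accepts an answer only if all repairs support it. For a Boolean query $q$, the resulting decision problem is called $\mathsf{CERTAINTY}(q)$.

At the level of complexity classes, this problem is well understood. For every self-join-free conjunctive query it is in **FO**, **L**-complete, or **coNP**-complete, and the *attack graph* of the query tells which case applies [22, 23]. The first case matters most for systems, since the consistent answer is then computed by a single SQL query.

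Membership in **FO** says little about the cost of that SQL query. Fan, Koutris, Ouyang and Wijsen [15] therefore asked for running-time guarantees. They proved that queries with a *pair-pruning join tree* (PPJT) can be answered in time $O(N)$ on databases of size $N$, which matches Yannakakis's bound [28] for acyclic queries on consistent data. They left open whether this extends to every acyclic query with an acyclic attack graph. Behind their question is a more general one: *can the best running time be read off the query, as its complexity class can?*

Our starting point is an example in Appendix A of [15]. The query $R(\underline c,x),S(\underline c,y),T(\underline{x,y})$ has no PPJT, but it is solvable in linear time for another reason. A "yes"-instance must store a Cartesian product, so a cardinality test bounds the size of that product. We show that such cardinality tests, combined with composite keys, can express every linear information inequality.

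**Table 1: Questions about $\mathsf{CERTAINTY}(q)$ for acyclic self-join-free $q$.** A star marks a result that assumes the Orthogonal Vectors conjecture.

| Question | Queries | Answer |
|---|---|---|
| In **FO**? | all | decidable [22, 26] |
| In time $O(N)$? | with a PPJT | always [15] |
| In time $O(N)$? | shallow | decidable* (Theorem 6.3) |
| In time $O(N^\gamma)$, for a fixed rational $\gamma>1$? | shallow | undecidable* (Theorem 5.1) |

**Contributions.** Call a query *shallow* if no atom both attacks and is attacked. A shallow query has an acyclic attack graph, and hence an **FO**-rewriting. Our algorithms are unconditional. Our lower bounds and undecidability results assume the Orthogonal Vectors (OV) conjecture of Section 3, which follows from SETH.

*Running times are capacities.* To every index coding problem we associate an acyclic shallow query whose optimal exponent is exactly the sum capacity of that problem (Section 4). One algorithm attains the optimum for all these queries without knowing it. Every rational exponent above $1$ occurs. Thus the question of [15] has a negative answer, and there is no gap between linear and quadratic time.

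*Undecidability.* For every fixed rational $\gamma>1$, it is undecidable whether an acyclic shallow query can be answered in time $O(N^\gamma)$ (Section 5). The queries that can be answered in quadratic time, for example, are not even recursively enumerable. No checkable certificate, such as a decomposition of small width, can characterize them.

*Linear time.* For acyclic shallow queries, with arbitrary keys and block sizes, we give a decidable characterization of linear time (Section 6). So within this class, $\gamma=1$ is the only rational $\gamma\ge1$ for which the guarantee $O(N^\gamma)$ is decidable. We do not classify linear time for queries that are not shallow.

## 2 Related Work

The classification of $\mathsf{CERTAINTY}(q)$ began with Fuxman and Miller [17], and for self-join-free queries it was completed in [22, 23]. Figueira et al. [16] gave one algorithm for all tractable self-join-free queries, with an exponent that grows with the number of atoms. Hannula [21] studied combined complexity for acyclic attack graphs. His reductions, like ours, use atoms with constant keys as universal quantifiers. The closest work is [15].

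For ordinary query evaluation, linear time has been characterized under fine-grained hypotheses [7], also in the presence of functional dependencies [10, 13]. The optimal logical width of a self-join-free quantified conjunctive query is computable [12]. Encoding OV by a first-order sentence is standard [18, 27].

Entropy is known to govern the *output size* of joins under functional dependencies [2, 19, 20], as well as bag containment [1]. Our queries are Boolean and acyclic, so their ordinary evaluation takes linear time. Entropy enters through the repairs, and it determines the *decision time* from above and below.

Index coding is studied in [4, 8]. Its duality with large relations that satisfy dependencies is known [4, 5, 25], and matroids have been encoded in it [14]. We use two undecidability results as black boxes: the one for linear information inequalities [31, 32], and Yashfe's for almost entropic vectors [29]. The paper [31] also proves that comparing the symmetric rate of an index coding problem with an input threshold is undecidable. We need the sum capacity and a fixed threshold, so we give separate reductions.

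## 3 Background

Logarithms are binary, and $[n]=\{1,\dots,n\}$.

**Database instances, blocks, and repairs.** A database $\mathbf{db}$ is a set of $N$ facts. A *block* is a maximal set of facts of one relation that share their primary-key value. A *repair* contains exactly one fact from each block. A relation is *consistent* if all its blocks are singletons.

**Conjunctive queries.** Throughout, a *query* is a self-join-free Boolean conjunctive query. Primary keys are underlined. We write $\mathsf{vars}(F)$ and $\mathsf{key}(F)$ for the variables and the key variables of an atom $F$. An *embedding* is a valuation that maps every atom to a fact of $\mathbf{db}$. The problem $\mathsf{CERTAINTY}(q)$ asks whether every repair contains an embedding.

Two variables are *adjacent* if they occur in a common atom. Paths and components refer to this graph. An atom *meets* a set $C$ of variables if it contains one of them. The *boundary* $\partial C$ consists of the variables outside $C$ that are adjacent to a variable of $C$.

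**Acyclic queries and join trees.** A query is *acyclic* if its atoms can be arranged in a *join tree*, in which the atoms containing any given variable form a subtree. We use three standard facts.

- *Evaluation.* In time $O(N)$ one can delete the facts that occur in no embedding, extend each remaining fact to one embedding, and count the embeddings, by passes over the join tree [28].
- *Splicing.* An edge cuts the tree into two sides. Let $L$ and $R$ be their sets of variables. Both endpoints of the edge contain $L\cap R$. If embeddings $\theta,\theta'$ agree on $L\cap R$, then $\theta$ on $L$ together with $\theta'$ on $R$ is an embedding.
- *Contraction.* The atoms meeting a connected set of variables form a subtree. Hence, for any set $Y$ of variables, the atoms contained in $Y$, together with one new atom on $\partial C$ for each component $C$ of the variables outside $Y$, form an acyclic query.

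**Attack graphs.** Each atom $F$ gives the functional dependency (FD) $\mathsf{key}(F)\to\mathsf{vars}(F)$. Let $\mathrm{cl}(Y)$ be the closure of $Y$ under all these FDs. Let $F^{+}$ be the closure of $\mathsf{key}(F)$ under the FDs of the atoms other than $F$. The atom $F$ *attacks a variable* $x$ if some path from a variable of $F$ to $x$ avoids $F^{+}$, endpoints included. It *attacks an atom* $G\ne F$ if it attacks a variable of $G$. The problem $\mathsf{CERTAINTY}(q)$ is in **FO** exactly when this graph on the atoms is acyclic [22].

A *source* is an atom that attacks another atom. A query is *shallow* if no source is attacked.

**Model and hypothesis.** We study data complexity on a word RAM. As in [15], a hash table lookup takes constant time.

In the problem $k$-OV we are given $k$ sets of $\nu$ vectors from $\{0,1\}^d$. The question is whether one can choose a vector from each set so that no coordinate is $1$ in all of them. The *OV conjecture* states that for all $k\ge2$ and $\varepsilon>0$, no bounded-error algorithm solves $k$-OV in time $\nu^{k-\varepsilon}d^{O(1)}$. It follows from SETH for randomized algorithms [27].

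## 4 Running Times Are Capacities

We begin with an example. An inspection $c$ of a school is recorded with a teacher, a class and a room, and each record may have conflicting versions.

> *Is there a time slot in which both timetables bring the teacher and the class together, and the room is free?*

$$
\begin{aligned}
q^{\mathsf{ex}}() \text{ :- } &\mathsf{Teacher}(\underline c,x),\ \mathsf{Class}(\underline c,y),\ \mathsf{Room}(\underline c,w),\\
&\mathsf{Teaches}(\underline{u,x},y),\ \mathsf{Attends}(\underline{u,y},x),\ \mathsf{Free}(\underline{u,w}).
\end{aligned}
$$

This query is acyclic and shallow. Let $X$ and $Y$ be the sets of recorded teachers and classes. A "yes"-instance must have $|X|\cdot|Y|\le N$. Inconsistent blocks of the two timetables can be discarded, as shown in Section 4.2. The pairs in $X\times Y$ served by one slot then form a matching, of size at most $\min(|X|,|Y|)\le\sqrt N$. So there are at most $N^{3/2}$ embeddings, and time $O(N^{3/2})$ suffices.

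The exponent $3/2$ is optimal under the OV conjecture. Let $x,y,w$ range over $\mathbb Z_m$. Attach a vector to each pair $(x,y)$ and to each room $w$. Schedule $(x,y)$ in slot $(x-y,e)$ if its vector is $1$ at coordinate $e$. Make $w$ free in all slots $(s,e)$ such that its vector is $1$ at $e$. This database has size $O(m^2d)$ and compares $m^2$ vectors with $m$ vectors. Hence $m$ such databases solve $2$-OV for $\nu=m^2$.

The value $x-y$ is a short message from which anyone who knows $x$ recovers $y$, and conversely. Section 4.1 generalizes this observation. Section 4.2 gives the algorithm, and Section 4.3 the matching lower bound.

### 4.1 The Query of an Index Coding Problem

**Definition 4.1.** A *system* $\Sigma$ on $n\ge2$ attributes is a set of FDs $I\to i$, with $I\subseteq[n]$ and $i\in[n]\setminus I$, in which every attribute occurs as a right-hand side. Its *rate* and *capacity* are

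$$
\rho(\Sigma)=\sup\frac{\log|T|}{\log V},\qquad \mathsf{cap}(\Sigma)=\frac1{1-\rho(\Sigma)}.
$$

The supremum ranges over all finite domains $X_1,\dots,X_n$ with *volume* $V=\prod_i|X_i|\ge2$, and all nonempty $T\subseteq X_1\times\dots\times X_n$ that satisfy $\Sigma$.

The attribute with the largest domain is determined by the others. Hence $\rho(\Sigma)\le1-1/n$ and $1\le\mathsf{cap}(\Sigma)\le n$.

A system describes an index coding problem. A sender holds messages $x_i\in X_i$. Each FD $I\to i$ is a receiver who knows the messages indexed by $I$ and wants $x_i$. A *code* is a coloring of $X_1\times\dots\times X_n$ whose color classes satisfy $\Sigma$, so that broadcasting the color serves all receivers. The following known duality [4, 5, 25] says that $\mathsf{cap}(\Sigma)$ is the sum capacity of this problem.

**Lemma 4.2.** *$\mathsf{cap}(\Sigma)$ is the supremum of $\log V/\log K$ over all codes with volume $V\ge2$ and $K$ colors.*

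*Proof.* A color class has at most $V^{\rho(\Sigma)}$ elements, so $K\ge V^{1-\rho(\Sigma)}$.

Conversely, let $T$ satisfy $\Sigma$, and view each $X_i^\ell$ as a cyclic group. Every translate of $T^\ell\subseteq\prod_iX_i^\ell$ satisfies $\Sigma$. Take $K=\lceil (V/|T|)^\ell\,\ell\ln V\rceil+1$ random translates. The expected number of uncovered points is less than $1$, so some choice covers everything. Color each point by the first translate containing it. As $\ell$ grows, $\log V^\ell/\log K$ tends to $1/(1-\log|T|/\log V)$. ∎

The query $q_\Sigma$ uses $n$ copies of the coding problem. Copy $j$ has variables $\vec x_j=(x_{j,1},\dots,x_{j,n})$ and $p_j$, and all copies share a variable $u$. With $c$ a constant, the atoms are

$$
\begin{array}{ll}
S_{j,i}(\underline c,\ x_{j,i}) & \text{for } j,i\in[n],\\
D_{j,\sigma}(\underline{p_j,\vec x_{j,I}},\ x_{j,i}) & \text{for } j\in[n] \text{ and } \sigma=(I\to i)\in\Sigma,\\
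A_j(\underline{u,p_j,\vec x_j}) & \text{for } j\in[n],\\
B(\underline{u,p_1,\dots,p_n}). &
\end{array}
$$

A join tree has root $B$, its children are the $A_j$, and the other atoms of copy $j$ are children of $A_j$. Moreover, $x_{j,i}\in F^+$ for every atom $F\neq S_{j,i}$. So the $S$-atoms are unattacked and the other atoms attack nothing. Thus $q_\Sigma$ is acyclic and shallow.

**Main Result.** The capacity of $\Sigma$ is the optimal exponent of $q_\Sigma$.

**Theorem 4.3.** *For every system $\Sigma$, the problem $\mathsf{CERTAINTY}(q_\Sigma)$ can be solved in time $O(N^{\mathsf{cap}(\Sigma)})$. Under the OV conjecture, it cannot be solved in time $O(N^\gamma)$ for any $1\le\gamma<\mathsf{cap}(\Sigma)$.*

**Corollary 4.4.** *Under the OV conjecture, every rational $\gamma>1$ is the optimal exponent of $\mathsf{CERTAINTY}(q)$ for some acyclic shallow query $q$.*

*Proof.* Write $\gamma=n/(n-a)$ with $1\le a<n$. Let $\Sigma$ say that any $a$ attributes determine the others. Projecting on the $a$ smallest domains gives $\rho(\Sigma)\le a/n$. The evaluations of the polynomials of degree less than $a$ at $n$ points of a finite field attain this bound. ∎

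### 4.2 The Algorithm

**Algorithm 1** (deciding $\mathsf{CERTAINTY}(q_\Sigma)$).

1. Let $X_{j,i}=\{a\mid S_{j,i}(c,a)\in\mathbf{db}\}$, $V_j=\prod_i|X_{j,i}|$, and $V=\prod_jV_j$. If $V=0$, return false.
2. Delete every $D$-block that has more than one fact.
3. Keep a fact $A_j(e,p,\vec a)$ only if $\vec a\in\prod_iX_{j,i}$ and the fact $D_{j,\sigma}(p,\vec a_I,a_i)$ is present for every $\sigma=(I\to i)$. Let $\mu_j$ be the largest number of distinct $\vec a$ that occur in $A_j$ with one value $p$.
4. If $V>|B|\cdot\prod_j\mu_j$, return false.
5. Compute $J=B\bowtie A_1\bowtie\dots\bowtie A_n$. Return whether the projection of $J$ on $\vec x_1,\dots,\vec x_n$ has $V$ tuples.

Step 4 is our version of the cardinality test of [15].

**Correctness.** Fix values $a_{j,i}\in X_{j,i}$. If they occur together in $J$, then they extend to an embedding whose $D$-, $A$- and $B$-facts lie in singleton blocks of the input. So every repair that selects these values satisfies $q_\Sigma$.

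If they do not occur together in $J$, select them in the $S$-blocks. From each $D_{j,\sigma}$-block with several facts, where $\sigma=(I\to i)$, select a fact whose last value differs from $a_{j,i}$. An embedding in such a repair could use only singleton $D$-blocks, and would therefore appear in $J$. So the repair falsifies $q_\Sigma$.

This proves that the test in Step 5 is correct. Step 4 is correct because $|J|\le|B|\prod_j\mu_j$.

**Runtime Analysis.** Write $\rho=\rho(\Sigma)$. Steps 1–4 take time $O(N)$, and Step 5 takes time $O(N+|J|)$. The tuples $\vec a$ that occur with one value $p$ satisfy $\Sigma$, so $\mu_j\le V_j^\rho$. If Step 5 is reached, then $V\le NV^\rho$, that is, $V\le N^{1/(1-\rho)}$. Therefore

$$
|J|\le N\,V^\rho\le N^{1+\rho/(1-\rho)}=N^{\mathsf{cap}(\Sigma)}.
$$

### 4.3 The Lower Bound

Suppose that time $O(N^\gamma)$ suffices, where $1\le\gamma<\mathsf{cap}(\Sigma)$. By Lemma 4.2, fix a code with $\gamma<\gamma'\le n$, where $\gamma'=\log V/\log K$.

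Given an instance of $n$-OV, put $\ell=\lceil\log\nu/\log V\rceil$. Applying the code letter by letter gives a code $\chi$ on $\prod_iX_i^\ell$ with $K^\ell$ colors. For each $j$, fix a surjection $v_j$ from $\prod_iX_i^\ell$ onto the $j$-th set of vectors. Build the database with the following facts:

- $S_{j,i}(c,a)$ for all $a\in X_i^\ell$;
- $D_{j,\sigma}(\chi(\vec a),\vec a_I,a_i)$ for all $\vec a$ and all $\sigma=(I\to i)$;
- $A_j(e,\chi(\vec a),\vec a)$ whenever $v_j(\vec a)$ is $1$ at coordinate $e$;
- $B(e,p_1,\dots,p_n)$ for all $e\in[d]$ and all colors $p_1,\dots,p_n$.

Since $\chi$ is a code, only the $S$-relations can be inconsistent. A repair is thus a choice of $\vec a_1,\dots,\vec a_n$. It satisfies $q_\Sigma$ exactly when $v_1(\vec a_1),\dots,v_n(\vec a_n)$ share a coordinate $1$.

The database has size $O(d(V^\ell+K^{\ell n}))=O(d\,\nu^{n/\gamma'})$. We obtain an algorithm for $n$-OV with running time $\nu^{n\gamma/\gamma'+o(1)}d^{O(1)}$, which contradicts the conjecture. This completes the proof of Theorem 4.3. ∎

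## 5 Undecidability of Time Guarantees

**Theorem 5.1.** *Assume the OV conjecture, and fix a rational $\gamma>1$. Both of the following questions about a given acyclic shallow query $q$ are undecidable.*

1. *Can $\mathsf{CERTAINTY}(q)$ be solved in time $O(N^\gamma)$?*
2. *Can it be solved in time $O(N^{\gamma-\varepsilon})$ for some $\varepsilon>0$?*

*Moreover, the queries with a positive answer to (1) are not recursively enumerable.*

Section 5.1 encodes two undecidable problems in the rate of a system, with thresholds that depend on the input. Section 5.2 moves these thresholds to a prescribed value.

### 5.1 From Entropy to Rates

A function $h$ on the subsets of $[m]$ is *entropic* if there are $m$ random variables with finite ranges such that $h(I)$ is the joint entropy of those indexed by $I$. Limits of entropic functions are *almost entropic*. They form a closed convex cone [30]. We use the following results.

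- **(E1)** [31, 32] It is undecidable whether a given linear inequality with integer coefficients is *valid*, meaning that it holds for all entropic functions. This problem is complete for the co-recursively enumerable sets [32, Theorem 1.2].
- **(E2)** [29, Theorem 1] It is undecidable whether a given integer-valued function is almost entropic.

We also use type classes, as in [11]. Let $h$ come from a distribution with rational probabilities, and let $\ell$ be a multiple of their denominators. Let $T_\ell$ be the set of $m$-tuples of words of length $\ell$ whose joint empirical distribution is the given one. The projection of $T_\ell$ on $I$ has $2^{\ell h(I)+o(\ell)}$ elements. All fibers of this projection have the same size, since permutations of the $\ell$ positions act transitively on $T_\ell$.

In the constructions below, trivial FDs are omitted.

**Lemma 5.2.** *From a linear inequality one can compute a system $\Sigma$ and a rational $t\in(0,1)$ such that the inequality is valid if and only if $\rho(\Sigma)\le t$.*

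*Proof.* By adding equal terms to both sides, write the inequality as

$$
\sum_Ia_Ih(I)\le\sum_Ib_Ih(I),
$$

where $I$ ranges over the nonempty subsets of $[m]$ and all $a_I,b_I\ge2$. Put $A=\sum_Ia_I$ and $t=1/A$. The attributes are $b_I$ copies of a symbol $y_I$ and $a_I$ copies of a symbol $z_I$. The FDs are as follows.

- Copies of the same symbol determine each other.
- $y_I$ determines $y_{\{i\}}$ for each $i\in I$.
- $z_I$ and the $y_{\{i\}}$ with $i\in I$ together determine every attribute.

The first group of FDs ensures that $\Sigma$ is a system.

Suppose the inequality is valid, and let $T$ satisfy $\Sigma$. Draw a uniform tuple of $T$, and let $h(I)$ be the entropy of $(y_{\{i\}})_{i\in I}$. For each copy $z$ of $z_I$ we have $\log|T|\le h(I)+\log|X_z|$. For each copy $y$ of $y_I$ we have $h(I)\le\log|X_y|$. Summing gives

$$
A\log|T|\le\sum_Ia_Ih(I)+\sum_z\log|X_z|\le\sum_Ib_Ih(I)+\sum_z\log|X_z|\le\log V .
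$$

Now suppose the inequality is not valid. By continuity, some distribution with rational probabilities violates it by an amount $\delta>0$. For each element of $T_\ell$, let $y_I$ be its projection on $I$, and let $z_I$ be its index within the corresponding fiber. The resulting relation $T$ satisfies $\Sigma$, and $\log|T|=\ell h([m])+o(\ell)$. Its volume satisfies

$$
\log V=\ell\sum_I\Big(b_Ih(I)+a_I\big(h([m])-h(I)\big)\Big)+o(\ell)=\ell\big(A\,h([m])-\delta\big)+o(\ell).
$$

Hence $\rho(\Sigma)>1/A$. ∎

**Lemma 5.3.** *Let $f$ be an integer-valued function with $0=f(\emptyset)\le f(I)\le f([m])$ for all $I$, and $f([m])\ge1$. From $f$ one can compute a system $\Sigma$ and a rational $t\in(0,1)$ such that $f$ is almost entropic if and only if $\rho(\Sigma)\ge t$.*

Lemma 5.3 is proved in Appendix A.1. Among the functions that violate its assumptions, only the zero function is almost entropic, so (E2) holds under these assumptions as well.

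### 5.2 Moving the Threshold

The next construction replaces each attribute by the shares of a ramp scheme [9].

**Lemma 5.4.** *From a system $\Sigma$ and rationals $t,\tau\in(0,1)$, one can compute a system $\Sigma'$ such that $\rho(\Sigma')-\tau$ is a positive multiple of $\rho(\Sigma)-t$.*

*Proof.* Write $t=r/b$ with positive integers $r,b$. Choose an integer $s$ so large that $a=\tau s+b-r$ satisfies $b\le a<s$, and such that $a$ is an integer. Replace each attribute $i$ by a group of $s$ attributes. The system $\Sigma'$ has two kinds of FDs.

- Any $a$ attributes of a group determine that group.
- For each $I\to i$ in $\Sigma$, the groups in $I$ together with any $a-b$ attributes of group $i$ determine group $i$.

With $\rho=\rho(\Sigma)$, we show that

$$
\rho(\Sigma')=\frac{a-b+b\rho}{s}=\tau+\frac bs(\rho-t).
$$

Let $T'$ satisfy $\Sigma'$ with volume $V'$. In each group, call the $a-b$ attributes with the smallest domains *low*, and the next $b$ attributes *middle*. Let $\Lambda$ and $M$ be the sums of the logarithms of the domain sizes of all low and all middle attributes, respectively.

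Fix the values of the low attributes. The remaining tuples are determined by their middle attributes. If the middle attributes of each group are regarded as one attribute, these tuples satisfy $\Sigma$. So there are at most $2^{\rho M}$ of them, and

$$
\log|T'|\le\Lambda+\rho M=(1-\rho)\Lambda+\rho(\Lambda+M)\le\frac{(1-\rho)(a-b)+\rho a}{s}\log V'.
$$

This is the upper bound.

Conversely, let $T$ satisfy $\Sigma$ with volume $V$. Let $\mathbb F_i$ be the smallest field of characteristic two with $|\mathbb F_i|\ge s$ and $|\mathbb F_i|^b\ge|X_i|^\ell$. Given a tuple of $T^\ell$, encode its $i$-th entry in the top $b$ coefficients of a polynomial of degree less than $a$ over $\mathbb F_i$. Choose the other $a-b$ coefficients in all possible ways, and let group $i$ hold the evaluations at $s$ fixed points.

A polynomial is determined by $a$ evaluations, and by $a-b$ evaluations once its top $b$ coefficients are known. So the resulting relation $T'$ satisfies $\Sigma'$. Moreover,

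$$
\log|T'|=\ell\log|T|+\tfrac{a-b}{b}\,\ell\log V+O(1),\qquad \log V'=\tfrac sb\,\ell\log V+O(1).
$$

Letting $\ell$ grow and taking the supremum over $T$ gives the lower bound. ∎

*Proof of Theorem 5.1.* Put $\tau=1-1/\gamma$. Given $\Sigma$ and $t$, compute $\Sigma'$ by Lemma 5.4, and let $q=q_{\Sigma'}$. By Theorem 4.3, question (1) has a positive answer exactly when $\mathsf{cap}(\Sigma')\le\gamma$, that is, when $\rho(\Sigma)\le t$. Question (2) has a positive answer exactly when $\rho(\Sigma)<t$.

Lemma 5.2 now gives a many-one reduction from validity to (1), so both claims about (1) follow from (E1). The claim about (2) follows from Lemma 5.3 and (E2). ∎

## 6 A Decidable Test for Linear Time

The undecidable thresholds of Theorem 5.1 come arbitrarily close to $1$. We now show that, for acyclic shallow queries, linear time depends only on whether certain FDs hold in all "yes"-instances.

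### 6.1 Covered Queries

Let $q$ be acyclic and shallow. We first simplify it. Every block containing a fact that does not match the constants or repeated variables of its atom can be deleted; this is Rule 1 of [15]. The facts for an atom $F$ can then be identified with valuations of $\mathsf{vars}(F)$. We also project away every non-key variable that occurs in only one atom. These steps preserve the join tree and the attack graph, and give a problem that is equivalent under linear-time reductions.

Let $X$ be the set of variables that no atom attacks. For each component $C$ of the variables outside $X$, the *core* $q_C$ consists of the atoms that meet $C$, with the variables of $X$ deleted. It is acyclic. Its *sources* are the sources of $q$ that it contains. There is at least one, and all have empty keys because $q$ is shallow. An instance of a core is *admissible* if all relations other than the sources are consistent. A repair of such an instance is a choice of one fact per source.

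**Lemma 6.1.** *For each core $q_C$, the problem $\mathsf{CERTAINTY}(q_C)$ on admissible instances reduces to $\mathsf{CERTAINTY}(q)$ in linear time. If all these problems can be solved in linear time, then so can $\mathsf{CERTAINTY}(q)$.*

Lemma 6.1 is proved in Appendix A.2.

Within a core, let $Z=\mathrm{cl}(\emptyset)$. All embeddings in one repair agree on $Z$. We call a component $U$ of the variables outside $Z$ a *region*. Every atom that meets $U$ has a key variable in $U$, since otherwise its key, and hence the whole atom, would lie in $Z$.

**Definition 6.2.** An atom $F$ of a core *pins* a variable $y\in Z$ if, in every admissible "yes"-instance, any two embeddings that agree on $\mathsf{vars}(F)$ agree on $y$. A core is *covered* if for each region $U$, some atom pins all variables of $\partial U$. The query $q$ is *covered* if all its cores are.

*Example.* The query $R(\underline c,x),S(\underline c,y),T(\underline{x,y})$ has no region, so it is covered. The query $q^{\mathsf{ex}}$ has the region $\{u\}$, with boundary $\{x,y,w\}$. The instance from Section 4, with $m=2$ and all-ones vectors, shows that no atom pins all three variables.

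**Main Result.** Being covered characterizes linear time.

**Theorem 6.3.** *It is decidable whether an acyclic shallow query $q$ is covered. If it is, then $\mathsf{CERTAINTY}(q)$ can be solved in time $O(N)$. If it is not, then under the OV conjecture there is an $\varepsilon>0$ such that $\mathsf{CERTAINTY}(q)$ cannot be solved in time $O(N^{1+\varepsilon})$.*

By Lemma 6.1, it suffices to prove this for one core on admissible instances. Let its sources be $F_1,\dots,F_t$.

**How to test whether an atom pins a variable.** We run a chase on the cube $\{0,1\}^t$. Given an atom $F$, compute the least family of equivalence relations $\sim_v$ on the cube, one for each variable $v$, such that:

1. $\alpha\sim_v\beta$ whenever $v\in\mathsf{vars}(F_i)$ and $\alpha_i=\beta_i$;
2. $\vec0\sim_v\vec1$ for all $v\in\mathsf{vars}(F)$;
3. for each non-source $G$, if $\alpha\sim_v\beta$ for all $v\in\mathsf{key}(G)$, then $\alpha\sim_v\beta$ for all $v\in\mathsf{vars}(G)$.

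We claim that $F$ pins $y$ if and only if $\vec0\sim_y\vec1$.

Let $\theta_0,\theta_1$ be embeddings in an admissible "yes"-instance that agree on $F$. Assign them to $\vec0$ and $\vec1$. To every other $\alpha$, assign an embedding in the repair that selects the facts $\theta_{\alpha_i}(F_i)$. The relations "the embeddings of $\alpha$ and $\beta$ agree on $v$" satisfy (1)–(3). Hence $\vec0\sim_y\vec1$ implies $\theta_0(y)=\theta_1(y)$.

Conversely, associate with $\alpha$ the valuation that maps each $v$ to the $\sim_v$-class of $\alpha$. The facts of these valuations form an instance that is admissible by (3) and a "yes"-instance by (1). The valuations of $\vec0$ and $\vec1$ agree on $F$, and they differ on $y$ if $\vec0\not\sim_y\vec1$. This proves the claim, and with it decidability.

### 6.2 The Linear-Time Algorithm

Suppose the core is covered. If a source relation is empty, return false. For each region $U$, take an atom $F$ that pins $\partial U$. Extend each $F$-fact to one embedding where possible, and let $E_U$ be the set of restrictions of these embeddings to $\partial U$. Let $q'$ be the acyclic query formed by the atoms contained in $Z$ and the all-key relations $E_U$. Count the embeddings of $q'$, and return whether their number equals the number of repairs. This takes time $O(N)$.

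**Correctness.** Each embedding of $q'$ lies in exactly one repair, and each repair contains at most one. So the algorithm accepts exactly when all repairs satisfy $q'$.

Every tuple of $E_U$ extends to $U$ using only consistent relations. Hence a repair that satisfies $q'$ satisfies the core. Conversely, in a "yes"-instance, Definition 6.2 ensures that $E_U$ contains the restriction of *every* embedding to $\partial U$. Then every repair satisfies $q'$.

### 6.3 The Lower Bound

Call an admissible instance *unambiguous* if each repair contains exactly one embedding. The *product* of two instances is formed relation by relation, with pairs as values. For admissible instances, its repairs and embeddings are the pairs of repairs and of embeddings. So products of unambiguous instances are unambiguous. For a set $\Theta$ of valuations, $\Theta[Y]$ denotes its projection on $Y$.

**Lemma 6.4.** *Suppose that no atom pins all of $\partial U$. Then there are an edge of the join tree with sides $L,R$, variables $y_1\in\partial U\setminus R$ and $y_2\in\partial U\setminus L$, and an unambiguous instance whose set $\Theta$ of embeddings satisfies*

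$$
|\Theta[S\cup\{y_1,y_2\}]|>\max\big(|\Theta[L]|,|\Theta[R]|\big),\qquad\text{where } S=L\cap R.
$$

Lemma 6.4 is proved in Appendix A.3. A counterexample to pinning need not satisfy this inequality, because many of its repairs may yield the same values on $S\cup\{y_1,y_2\}$. The proof removes this redundancy by sampling the sources in a large power of the instance.

Let $P$ and $Q$ be the left and right sides of the inequality. Then $Q<P\le Q^2$, so $Q\ge2$ and $\gamma=\log P/\log Q>1$. Suppose the core can be solved in time $O(N^{\gamma'})$ with $1\le\gamma'<\gamma$. We solve $2$-OV for $\nu$ vectors.

**Splitting the input.** Take the $\ell$-th power of the instance, where $\ell=\lfloor\log\nu/\log Q\rfloor$. For a valuation $s$ of $S$, let $Y_i(s)$ be the set of values of $y_i$ in the embeddings that extend $s$. By splicing, every pair in $Y_1(s)\times Y_2(s)$ occurs with $s$. Hence $\sum_s|Y_1(s)|\,|Y_2(s)|=P^\ell$.

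View $s$ as a word of length $\ell$ over $\Theta[S]$. The two sizes depend only on how often each letter occurs, so they take $\ell^{O(1)}$ values. Therefore some $k$ valuations $s$ share sizes $\alpha,\beta$ with $k\alpha\beta\ge P^\ell/\ell^{O(1)}$. Note that $\alpha,\beta\le\nu$ and $k\alpha\beta\le\nu^2$.

Split the two sets of vectors into groups of sizes $\alpha$ and $\beta$, repeating vectors if necessary. Divide the pairs of groups into $O(\nu^2/(k\alpha\beta))$ batches of at most $k$ pairs. Within a batch, give each pair its own valuation $s$. Label the elements of $\{s\}\times Y_1(s)$ and $\{s\}\times Y_2(s)$ with the vectors of its two groups. For all other $s$, use all-ones labels.

**The database of a batch.** For an embedding $\theta$ and a coordinate $e\in[d]$, define

$$
\theta^e(v)=\begin{cases}(\theta(v),\theta|_S,e)&\text{if }v\in U,\\ \theta(v)&\text{otherwise.}\end{cases}
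$$

For $i=1,2$, fix an atom $G_i$ that contains $y_i$ and meets $U$. Insert all facts of all $\theta^e$, but omit $\theta^e(G_i)$ when the label of $(\theta|_S,\theta(y_i))$ is $0$ at $e$. This condition depends only on the fact itself.

The database is admissible, because every atom that meets $U$ has a key variable in $U$. Each fact is determined by $e$ together with $\theta|_L$ or $\theta|_R$. So the database has size $O(Q^\ell d)$, and can be built in time $Q^\ell d\,\ell^{O(1)}$.

Consider an embedding in this database. Since $U$ is connected, all its variables carry the same pair $(s,e)$. Erasing that pair gives an embedding $\theta$ in the power instance. The atoms $G_1,G_2$ lie on opposite sides of the edge, so the endpoints of the edge meet $U$. They also contain $S$, which forces $s=\theta|_S$. Thus the embeddings are exactly the $\theta^e$ whose two labels are both $1$ at $e$.

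The sources do not meet $U$, so the repairs correspond to those of the power instance, and each determines exactly one $\theta$. The database is therefore a "no"-instance exactly when the batch contains an orthogonal pair.

After repeating each call $O(\log\nu)$ times to reduce the error, the total time is

$$
\frac{\nu^2}{P^\ell}\cdot\ell^{O(1)}\cdot(Q^\ell d)^{\gamma'}=\nu^{2-(\gamma-\gamma')+o(1)}\,d^{O(1)}.
$$

This contradicts the OV conjecture and completes the proof of Theorem 6.3. ∎

## 7 Conclusion

Under the OV conjecture, the optimal exponents of CQA on acyclic first-order rewritable queries include all index coding sum capacities, and the guarantee $O(N^\gamma)$ is undecidable for every rational $\gamma>1$. For acyclic shallow queries, linear time remains decidable under the same conjecture.

Two questions remain open. The first is whether linear time is decidable for all acyclic queries with an acyclic attack graph. The second is whether optimal exponents become computable when the arity is bounded; the arities in Theorem 5.1 grow with the input.

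## References

[1] M. Abo Khamis, P. G. Kolaitis, H. Q. Ngo, D. Suciu. Bag query containment and information theory. *ACM TODS*, 2021.

[2] M. Abo Khamis, H. Q. Ngo, D. Suciu. Computing join queries with functional dependencies. *PODS*, 2016.

[3] R. Ahlswede. Multi-way communication channels. *2nd International Symposium on Information Theory*, 1971.

[4] N. Alon, A. Hassidim, E. Lubetzky, U. Stav, A. Weinstein. Broadcasting with side information. *FOCS*, 2008.

[5] F. Arbabjolfaei, Y.-H. Kim. Three stories on a two-sided coin: index coding, locally recoverable distributed storage, and guessing games. *Allerton*, 2015.

[6] M. Arenas, L. Bertossi, J. Chomicki. Consistent query answers in inconsistent databases. *PODS*, 1999.

[7] G. Bagan, A. Durand, E. Grandjean. On acyclic conjunctive queries and constant delay enumeration. *CSL*, 2007.

[8] Z. Bar-Yossef, Y. Birk, T. S. Jayram, T. Kol. Index coding with side information. *IEEE Trans. Inf. Theory*, 2011.

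[9] G. R. Blakley, C. Meadows. Security of ramp schemes. *CRYPTO*, 1984.

[10] N. Carmeli, M. Kröll. Enumeration complexity of conjunctive queries with functional dependencies. *Theory Comput. Syst.*, 2020.

[11] T. H. Chan, R. W. Yeung. On a relation between information inequalities and group theory. *IEEE Trans. Inf. Theory*, 2002.

[12] H. Chen, F. Mogavero, S. M. Thompson. Tight width minimisation of self-join-free quantified conjunctive queries. arXiv:2611.20845, 2026.

[13] K. Deeds, T. C. Merkl, D. Paul-Pena, C. Seshadhri, V. Surianarayanan. Lower bounds and linear-time dichotomies for conjunctive queries with functional dependencies and partition constraints. arXiv:2612.07381, 2026.

[14] S. El Rouayheb, A. Sprintson, C. Georghiades. On the index coding problem and its relation to network coding and matroid theory. *IEEE Trans. Inf. Theory*, 2010.

[15] Z. Fan, P. Koutris, X. Ouyang, J. Wijsen. LinCQA: Faster consistent query answering with linear time guarantees. *Proc. ACM Manag. Data*, 2023. arXiv:2208.12339.

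[16] D. Figueira, A. Padmanabha, L. Segoufin, C. Sirangelo. A simple algorithm for consistent query answering under primary keys. *ICDT*, 2023.

[17] A. Fuxman, R. J. Miller. First-order query rewriting for inconsistent databases. *J. Comput. Syst. Sci.*, 2007.

[18] J. Gao, R. Impagliazzo, A. Kolokolova, R. Williams. Completeness for first-order properties on sparse structures with algorithmic applications. *SODA*, 2017.

[19] T. Gogacz, S. Toruńczyk. Entropy bounds for conjunctive queries with functional dependencies. *ICDT*, 2017.

[20] G. Gottlob, S. T. Lee, G. Valiant, P. Valiant. Size and treewidth bounds for conjunctive queries. *J. ACM*, 2012.

[21] M. Hannula. Getting to the root: A combined complexity perspective on consistent query answering. arXiv:2608.03477, 2026.

[22] P. Koutris, J. Wijsen. Consistent query answering for self-join-free conjunctive queries under primary key constraints. *ACM TODS*, 2017.

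[23] P. Koutris, J. Wijsen. Consistent query answering for primary keys in Datalog. *Theory Comput. Syst.*, 2021.

[24] H. Liao. *Multiple Access Channels*. PhD thesis, University of Hawaii, 1972.

[25] A. Mazumdar. On a duality between recoverable distributed storage and index coding. *ISIT*, 2014.

[26] J. Wijsen. Certain conjunctive query answering in first-order logic. *ACM TODS*, 2012.

[27] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theor. Comput. Sci.*, 2005.

[28] M. Yannakakis. Algorithms for acyclic database schemes. *VLDB*, 1981.

[29] G. Yashfe. On the recognition problem for limits of entropy functions. arXiv:2509.06302, 2025.

[30] Z. Zhang, R. W. Yeung. A non-Shannon-type conditional inequality of information quantities. *IEEE Trans. Inf. Theory*, 1997.

[31] *Undecidability of bag query containment and unconditional linear information inequalities.* arXiv:2612.24918, 2026.

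[32] *Diophantus strikes back: Undecidability of bag containment.* arXiv:2612.33121, 2026.

## A Missing Proofs

### A.1 Proof of Lemma 5.3

Put $r=f([m])$, $k=2^mr$, $K=k+\sum_If(I)$, and $t=r/K$. The attributes are $y_I$ for all nonempty $I\subseteq[m]$, and $g_1,\dots,g_k$. The FDs are as follows.

- $y_I$ determines $y_{\{i\}}$ for each $i\in I$.
- For every $I\subseteq[m]$ and every $J\subseteq[k]$ with $|J|=r-f(I)$, the attributes $(y_{\{i\}})_{i\in I}$ and $(g_j)_{j\in J}$ together determine every attribute.

The case $I=\emptyset$ shows that $\Sigma$ is a system, because $k>r$.

*If $\rho(\Sigma)\ge t$, then $f$ is almost entropic.* Let $T$ satisfy $\Sigma$, with $|T|\ge2$. Let $h(I)$ be the entropy of $(y_{\{i\}})_{i\in I}$ in a uniform tuple of $T$. Put $\lambda=\log|T|/r$, and write the average of the numbers $\log|X_{g_j}|$ as $\lambda+\delta$. Choosing for $J$ the attributes with the smallest domains gives

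$$
r\lambda\le h(I)+(r-f(I))(\lambda+\delta).
$$

For $I=\emptyset$ this says $\delta\ge0$. In general it says that $\varepsilon_I=h(I)-f(I)\lambda+(r-f(I))\delta$ is nonnegative. Since $k>\sum_{I\ne\emptyset}(r-f(I))$, we obtain

$$
\log V\ge k(\lambda+\delta)+\sum_{I\neq\emptyset}h(I)\ge K\lambda+\delta+\sum_{I\neq\emptyset}\varepsilon_I .
$$

Hence $\log|T|/\log V\le t$. If $\rho(\Sigma)\ge t$, there is a sequence of relations along which this ratio tends to $t$. Along it, $\delta/\lambda$ and all $\varepsilon_I/\lambda$ tend to $0$, so $h/\lambda$ tends to $f$. The almost entropic functions form a closed cone, so $f$ is one of them.

*If $f$ is almost entropic, then $\rho(\Sigma)\ge t$.* Fix $\varepsilon>0$ and a distribution with rational probabilities such that $|h(I)-f(I)|<\varepsilon$ for all $I$. For large $\ell$, we have $|T_\ell|\ge2^{\ell(r-\varepsilon)}$. Also, the projection of $T_\ell$ on $I$ has at most $2^{\ell(f(I)+\varepsilon)}$ elements, and its fibers have at most $2^{\ell(r-f(I)+2\varepsilon)}$.

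For each element of $T_\ell$, let $y_I$ be its projection on $I$, and draw the $g_j$ independently and uniformly from $[2^\ell]$. Say that two elements *conflict* if together they violate an FD of the second kind. In expectation, each element conflicts with at most $2^{m+k+2\varepsilon\ell}$ others. By Turán's theorem, some outcome has a conflict-free subset of size at least $|T_\ell|/(1+2^{m+k+2\varepsilon\ell})$. This subset satisfies $\Sigma$, so $\rho(\Sigma)\ge(r-3\varepsilon)/(K+2^m\varepsilon)$. Now let $\varepsilon\to0$. ∎

### A.2 Proof of Lemma 6.1

An instance of $q_C$ becomes an equivalent instance of $q$ when all variables outside $C$ are given one fixed constant. This proves the first statement. For the second, we cut $\mathbf{db}$ into admissible instances of total size $O(N)$.

*Step 1: non-sources can be made consistent.* Let $G$ be a non-source. After the simplification in Section 6.1, a variable of $G$ outside $G^+$ would occur in another atom, which $G$ would then attack. So $\mathsf{vars}(G)\subseteq G^+$.

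Let a $G$-block contain distinct facts $f,f'$, and let $\mathbf r$ be a falsifying repair of the database without that block. If $\mathbf r\cup\{f\}$ and $\mathbf r\cup\{f'\}$ both satisfied $q$, their embeddings would use $f$ and $f'$ and would agree on $G^+$. This is impossible. So deleting the block does not turn a "yes"-instance into a "no"-instance, and the converse is clear by monotonicity. We delete all such blocks.

*Step 2: fixing $X$.* By [22, Lemma 4.4], if $F$ is an unattacked atom, then $\mathbf{db}$ is a "yes"-instance for $q$ if and only if it is one for $q_{[\mathsf{key}(F)\to\xi]}$ for some valuation $\xi$. Apply this after adding to $q$ an all-key atom on $X$ that holds all tuples over the active domain. The new atom changes no closure and joins only unattacked variables, so it is unattacked. Thus $\mathbf{db}$ is a "yes"-instance for $q$ if and only if it is one for some $q_{[X\to\xi]}$.

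Let $q^C$ be the set of atoms of $q$ that meet $C$. After the substitution, the queries $q^C$ and the atoms contained in $X$ share no variables or relations. They can therefore be tested separately.

*Step 3: if $F$ is a source in $q^C$, then $\partial C\subseteq\mathrm{cl}(\mathsf{key}(F))$.* First, the variables not attacked by an atom $G$ are closed under the FDs of the other atoms. Indeed, suppose $G'\ne G$ has a variable $w$ attacked by $G$, but no such key variable. Its key variables are adjacent to $w$, so they lie in $G^+$. Then $w\in G^+$, a contradiction.

Put $Y=\mathrm{cl}(\mathsf{key}(F))$, and suppose $y\in\partial C\setminus Y$. Take a path through $C$ from a variable of $F$ to $y$, and let $v\in C$ be its last vertex in $Y$. Some atom $G$ attacks $v$. If $\mathsf{key}(G)\subseteq Y$, then $G^+\subseteq Y$, and the attack continues along the path to $y\in X$. Otherwise, $v$ is derived from $\mathsf{key}(F)\subseteq X$ without the FD of $G$, so $G$ does not attack $v$. Both cases are contradictions.

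*Step 4: candidates.* Fix one repair, and let $\mathcal K$ be the set of restrictions to $\partial C$ of the embeddings of $q$ in it. The relation $\mathcal K$ satisfies all FDs on $\partial C$ implied by $q$. By Step 3, the key of each source in $q^C$ determines a tuple of $\mathcal K$. So $|\mathcal K|\le N$, and $\mathcal K$ is found in linear time by extending the facts of one source to embeddings.

Every successful $\xi$ of Step 2 restricts to a member of $\mathcal K$. It therefore suffices to find, for each $C$, all $\kappa\in\mathcal K$ for which $\mathbf{db}$ is a "yes"-instance of $q^C_{[\partial C\to\kappa]}$. By contraction, combining these sets with the atoms contained in $X$ is an acyclic query.

*Step 5: tags.* Call an embedding of $q^C$ *relevant* if it restricts to a member of $\mathcal K$. For $G\in q^C$, put $B_G=\mathrm{cl}(\mathsf{vars}(G))\cap\partial C$. Starting from a $G$-fact, derive further values in two ways: by key lookups in the non-source relations of $q^C$, and by lookups in $\mathcal K$ along the FDs on $\partial C$ implied by $q$. Every relevant embedding that uses the fact agrees with the derived values. If a lookup fails or contradicts a known value, no relevant embedding uses the fact, and we leave it untagged.

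Let $E$ be the set of variables reached. We claim that $B_G\subseteq E$. If $E$ contains the key of a source of $q^C$, this follows from Step 3. Otherwise, let $E'$ be the closure of $E\cap\partial C$ under the atoms outside $q^C$. It avoids $C$ and adds nothing in $\partial C$. Hence $E\cup E'$ is closed under all FDs of $q$, which proves the claim. We *tag* the fact with its derived values on $B_G$.

The tagged relations, on the variables $\mathsf{vars}(G)\cup B_G$, have the same join tree (compare [10]). To see this, let $y\in\mathrm{cl}(\mathsf{vars}(G))\setminus\mathsf{vars}(G)$, and let $G'$ be the neighbor of $G$ toward the atoms containing $y$. Let $L$ and $R$ be the sides of $G$ and $G'$. The set $L\cup\mathrm{cl}(L\cap R)$ is closed, and $y\notin L$. So $y\in\mathrm{cl}(\mathsf{vars}(G'))$. In particular, the atoms with $B_G=\partial C$ form a subtree $\tau_0$. By Step 3, it contains all sources of $q^C$.

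*Step 6: slices.* Extend each tagged fact of $\tau_0$ to one tuple of the tagged join, where possible. Let $\mathbf{db}_\kappa$ contain the facts of the tuples chosen for the facts tagged $\kappa$. Add to it the entire source blocks of $\mathbf{db}$ selected by $\kappa$. Distinct members of $\mathcal K$ select distinct blocks, so $\sum_{\kappa\in\mathcal K}|\mathbf{db}_\kappa|=O(N)$.

Let $\theta$ be an embedding of $q^C$ in $\mathbf{db}$ that extends $\kappa$. Its facts on $\tau_0$ belong to $\mathbf{db}_\kappa$. On each branch that leaves $\tau_0$ at an atom $G$, splice in the tuple chosen for $\theta(G)$. The result is an embedding in $\mathbf{db}_\kappa$ that extends $\kappa$ and has the same source facts. All other relations are consistent, so $\mathbf{db}$ and $\mathbf{db}_\kappa$ give the same answer for $q^C_{[\partial C\to\kappa]}$.

If a source fact of $\mathbf{db}_\kappa$ disagrees with $\kappa$, that answer is "no". Otherwise, deleting the columns in $X$ turns $\mathbf{db}_\kappa$ into an admissible instance of $q_C$. Solving all these instances takes time $O(N)$. ∎

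### A.3 Proof of Lemma 6.4

*Step 1: the edge.* For $y\in\partial U$, the atoms that pin $y$ form a subtree. They include the atoms containing $y$. Suppose $F$ pins $y$ without containing it, and let $F'$ be its neighbor toward those atoms. Two embeddings that agree on $F'$ can be spliced to agree on $F$ without changing their values on $y$. So $F'$ pins $y$ as well.

By the Helly property of subtrees, the subtrees of some $y_1,y_2\in\partial U$ are disjoint. Choose an edge that separates them, with the subtree of $y_1$ on side $L$. Then $y_1\notin R$ and $y_2\notin L$.

The endpoint on side $R$ does not pin $y_1$. After splicing, some admissible "yes"-instance therefore has embeddings $\theta,\theta'$ that agree on $R$ and differ on $y_1$. Let $\Delta$ be the set of variables on which they differ. Each atom meets at most one component of $\Delta$. We may thus reset $\theta'$ to $\theta$ outside the component of $y_1$, and assume that $\Delta$ is connected.

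*Step 2: removing ambiguity.* Keep the relations of the atoms contained in $Z$. For each region $U'$, rebuild the relations of the atoms that meet $U'$, starting with only the facts of $\theta$ and $\theta'$. Consider each valuation $b$ of $\partial U'$ that occurs in an embedding of the old instance. If $b$ has no extension to $U'$ within these initial facts, extend it by giving all variables of $U'$ a fresh constant $c_b$, and add the resulting facts. The relations remain consistent because their keys meet $U'$.

Each such $b$ now has exactly one extension. By connectivity, an extension that uses some $c_{b'}$ uses it throughout $U'$, which forces $b'=b$. An extension within the initial facts chooses between $\theta$ and $\theta'$ at each variable of $\Delta$. It makes the same choice for variables that share an atom meeting $U'$. Every variable of $\Delta\cap U'$ is joined to $y_1\in Z$ by a path in $\Delta$. So its choice is dictated by the value of $b$ at the first vertex of that path outside $U'$.

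The new instance is therefore unambiguous, and it still contains $\theta$ and $\theta'$. Repeat the construction for $y_2$, and take the product of the two instances.

*Step 3: entropies.* In the product, choose the source facts independently and uniformly, and denote them by $F_1,\dots,F_t$. They determine a uniformly random embedding. By splicing, its restrictions to $L$ and $R$ are conditionally independent given $S$. Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information, and put $W=(S,y_1,y_2)$. Both $\mathsf H(y_1\mid S)$ and $\mathsf H(y_2\mid S)$ are positive. So for some $\delta>0$,

$$
\mathsf H(S,y_i)\le\mathsf H(W)-3\delta\qquad(i=1,2).
$$

Let $r_i=\mathsf I(F_i;W\mid F_1,\dots,F_{i-1})$, so that $\sum_ir_i=\mathsf H(W)$. For $J\subseteq[t]$, let $F_{\bar J}$ be the sources outside $J$. The sources are independent, so conditioning also on $F_{\bar J}$ cannot decrease $r_i$ for $i\in J$. The chain rule gives

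$$
\sum_{i\in J}r_i\le\mathsf H(W\mid F_{\bar J}).
$$

*Step 4: sampling.* We follow the random coding argument for multiple-access channels [3, 24]. Put

$$
\eta=\frac{\delta}{2t+1},\qquad M_i=\max\big(1,\lfloor2^{\ell(r_i-2\eta)}\rfloor\big),\qquad M=\prod_iM_i\ge2^{\ell(\mathsf H(W)-2t\eta)-t}.
$$

In the $\ell$-th power of the instance, replace the relation of source $i$ by $M_i$ independent uniform samples from it. The result is unambiguous. Each index tuple $\vec m\in\prod_i[M_i]$ gives an embedding $\theta_{\vec m}$, distributed as $\ell$ independent copies of the embedding in Step 3. Every embedding arises in this way.

Call $\vec m$ *typical* if the values of $\theta_{\vec m}$ satisfy the following conditions, where probabilities refer to that distribution.

- (a) For each nonempty $J$, given its source facts outside $J$, its $W$-value has probability at most $2^{-\ell(\mathsf H(W\mid F_{\bar J})-\eta)}$.
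- (b) For $i=1,2$, its $(S,y_i)$-value has probability at least $2^{-\ell(\mathsf H(S,y_i)+\eta)}$.

By the law of large numbers, $\vec m$ is typical with probability $1-o(1)$ as $\ell\to\infty$. Call $\vec m$ *good* if it is typical and no other index tuple has the same $W$-value.

The number of tuples that differ from $\vec m$ exactly on $J$ is $\prod_{i\in J}(M_i-1)\le2^{\ell(\mathsf H(W\mid F_{\bar J})-2\eta)}$. Their facts in $J$ are independent of $\theta_{\vec m}$. By (a) and a union bound, a typical $\vec m$ fails to be good with probability at most $2^{t-\eta\ell}$. We can therefore fix samples for which all but $o(M)$ tuples are good. The resulting set $\Theta$ of embeddings satisfies

$$
|\Theta|\le M\qquad\text{and}\qquad|\Theta[S\cup\{y_1,y_2\}]|\ge(1-o(1))M.
$$

*Step 5: the two sides are small.* Call a value of $S$ *rich* if it occurs in $\Theta$ with at least $2^{\delta\ell}$ values of $y_2$. By splicing, an element of $\Theta[L]$ with a rich $S$-value extends to at least $2^{\delta\ell}$ embeddings. So there are at most $2^{-\delta\ell}M$ such elements.

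Every other element of $\Theta[L]$ comes either from one of the $o(M)$ tuples that are not good, or from a good tuple whose $S$-value is not rich. Good tuples have distinct $W$-values, and by (b) they use at most $2^{\ell(\mathsf H(S,y_1)+\eta)}$ values of $(S,y_1)$. The number of good tuples whose $S$-value is not rich is therefore at most

$$
2^{\ell(\mathsf H(S,y_1)+\eta+\delta)}\le2^{\ell(\mathsf H(W)-2\delta+\eta)}\le2^{t-\delta\ell}M.
$$

Thus $|\Theta[L]|=o(M)$, and by symmetry $|\Theta[R]|=o(M)$. Any sufficiently large $\ell$ gives the required instance. ∎
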